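\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Online Adjoint Methods: The Exact Critical Learning Rate\\ and Convergence for Nonlinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online adjoint algorithm optimizes over a stationary partial differential equation (PDE) by evolving the state, the adjoint and the design variables together in time. Sirignano and Spiliopoulos proved its convergence for linear self-adjoint elliptic PDEs and vanishing, square integrable learning rates. We determine the exact critical learning rate for every linear operator that generates an exponentially stable semigroup. Below it, the algorithm converges for all source terms with a given Lipschitz constant $L$ and all initial data. Above it, some such source term produces a periodic orbit. For a self-adjoint operator with principal eigenvalue $\lambda$, a constant learning rate $\alpha$ always succeeds if and only if $\alpha\le\lambda^3/(2L^2)$. We also prove convergence for nonlinear convection--diffusion--reaction equations, without coercivity and without smallness of the convection or of the data. This covers the two-dimensional Burgers problem on which the algorithm was tested numerically. Finally, we find the exact convergence rate at a nondegenerate minimum. It replaces the known rate $t^{-1/2}$ by $t^{-C_\alpha q}$, where $C_\alpha q>1$ under the earlier hypotheses.
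\end{abstract}

\section{Introduction}

An adjoint equation gives the gradient of a PDE-constrained objective at a cost that does not grow with the number of design variables. One-shot and pseudo-time-stepping methods \cite{Taasan,HS} reduce the cost further. They move the design variables while the state and the adjoint are still relaxing to equilibrium. The gradient is then evaluated with a lag, and one needs to know how fast the design variables may move.

We study this question for the objective function
\begin{equation}\label{eq:J}
J(\theta)=\frac12\int_U\big(u^*(x;\theta)-h(x)\big)^2dx+\frac\gamma2|\theta|^2,\qquad\theta\in\R^d,
\end{equation}
where $U\subset\R^n$ is bounded and open, $h\in L^2(U)$, $\gamma\ge0$, and $u^*$ solves
\begin{equation}\label{eq:state}
Au^*+\nabla\cdot F(x,u^*,\theta)=f(x,u^*,\theta)
\end{equation}
with zero Dirichlet data. The adjoint PDE and the gradient are
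\begin{gather}
A^\dagger\hat u^*-F_u\cdot\nabla\hat u^*-f_u\hat u^*=u^*-h,\label{eq:adjoint}\\
\nabla J(\theta)=\int_U\big(F_\theta^\top\nabla\hat u^*+f_\theta\hat u^*\big)dx+\gamma\theta,\label{eq:grad}
\end{gather}
with the derivatives of $F$ and $f$ taken at $(x,u^*,\theta)$. By the \emph{linear case} we mean $F=0$ and $f=f(x,\theta)$. Even then $J$ is nonconvex in general.

Sirignano and Spiliopoulos \cite{SS} analyzed the linear case for an elliptic operator with an orthonormal eigenbasis and positive eigenvalues, bounded $f$, and $\gamma>0$. Their learning rate satisfies, among other conditions, $\alpha\to0$, $\alpha'/\alpha\to0$ and $\alpha\in L^2\setminus L^1$. They showed that $\nabla J(\theta(t))\to0$ \cite[Theorem 3.1]{SS}, and that $|\theta(t)-\theta^*|\le Ct^{-1/2}$ for strongly convex $J$ \cite[Theorem 4.2]{SS}. They treated a nonlinear PDE numerically, and observed a faster rate.

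For related schemes, sufficiently small constant steps are known to be admissible. Hauswirth, Bolognani, Hug and D\"orfler \cite{HBHD} give a sufficient bound for finite-dimensional feedback optimization, where the steady-state sensitivity is known exactly, and point out that it can be very conservative. Bonazzoli, Haddar and Vu \cite{BHV} give sufficient bounds for one-shot iterations applied to discretized linear inverse problems, and report necessary and sufficient ones in the scalar case. Jensen and Valkonen \cite{JV} and Dizon and Valkonen \cite{DV} prove convergence of single-loop methods whose inner solvers satisfy contractive tracking inequalities. Sufficient conditions for single-loop bilevel optimization appear in \cite{LPCW,Zhou}. The paper \cite{RSS} treats nonlinear PDEs, with the forward and adjoint equations solved exactly. To our knowledge, neither the exact threshold for the nonconvex problem of \cite{SS} nor convergence for its nonlinear example has been established.

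\subsection{The algorithm and the main results}

The online adjoint algorithm is the system
\begin{equation}\label{eq:alg}
\begin{aligned}
\partial_tu&=-Au-\nabla\cdot F(x,u,\theta)+f(x,u,\theta),\\
\partial_t\hat u&=-A^\dagger\hat u+F_u\cdot\nabla\hat u+f_u\hat u+u-h,\\
\dot\theta&=-\alpha(t)g(t),\qquad g=\int_U\big(F_\theta^\top\nabla\hat u+f_\theta\hat u\big)dx+\gamma\theta,
\end{aligned}
\end{equation}
with initial data $(u_0,\hat u_0,\theta_0)$. The derivatives of $F$ and $f$ are now taken at $(x,u(t,x),\theta(t))$. We prove three results about it.

First, in the linear case with $f$ Lipschitz in $\theta$ with constant $L$, the critical learning rate is
\begin{equation}\label{eq:ac}
\alpha_c=\frac1{\kappa L^2},\qquad
\kappa=\sup_{\omega\ge0}\ \sup_{0\ne v\in D(A^2)}\frac{2(Av,v)}{\norm{A^2v+\omega^2v}^2}.
\end{equation}
The algorithm converges whenever $\int_0^\infty\alpha=\infty$ and $\limsup\alpha<\alpha_c$ (Theorem \ref{T:linear}). For every $A$, $h$ and $\gamma>0$, no larger constant works for all such $f$ (Theorem \ref{T:periodic}). In particular, the threshold does not involve the target, the regularization or the second derivatives of $f$. For the operators of \cite{SS} it equals $\lambda^3/(2L^2)$ and is itself admissible. Beyond it the algorithm can fail from almost every initial condition, even for strongly convex $J$ (Theorem \ref{T:selfadjoint}).

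Second, we prove convergence for the nonlinear equation \eqref{eq:state} when $f_u\le0$ (Theorem \ref{T:nonlinear}). The flux may be arbitrarily large, so the state and adjoint flows need not be contractions in $L^2$. An example is the test problem of \cite{SS},
\begin{equation}\label{eq:burgers}
-\Delta u+\theta_1u\,\partial_{x_1}u+\theta_2u\,\partial_{x_2}u=0\quad\text{in }(0,1)^2,
\end{equation}
with $u=1$ on the left and bottom sides and $u=-1$ on the other two (Corollary \ref{C:burgers}). This part uses the maximum principle and is limited to scalar equations. We do not claim that its thresholds are sharp.

Third, $\theta(t)$ itself converges when $J$ is analytic and $\theta$ is bounded. At a minimum whose Hessian has smallest eigenvalue $q>0$, the learning rate $C_\alpha/(t_0+t)$ gives the convergence rate $t^{-C_\alpha q}$, and this exponent is optimal (Theorem \ref{T:rate}).

Several ideas are borrowed. We use the error variables of \cite{SS}, and we bound them by the motion of $\theta$ as in \cite{HBHD,DV}. The sufficiency of \eqref{eq:ac} is a frequency-domain argument in the tradition of Popov \cite{Popov}; the closest analogues we know are in low-gain integral control \cite{LRT,FLR}. The periodic orbits come from the implicit function approach to Hopf bifurcation \cite{CR}. We also use logarithmic test functions as in \cite{Moser}, and the method of {\L}ojasiewicz \cite{Loj} with a perturbed energy as in \cite{HJ}.

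\subsection{Organization of the proofs}

Section \ref{S:wp} contains the assumptions, a stability estimate for noncoercive operators, and well posedness. Section \ref{S:conv} proves convergence to a stationary point. Section \ref{S:sharp} shows that \eqref{eq:ac} is optimal. Section \ref{S:rate} derives the rates and applies the results to \eqref{eq:burgers}.

\section{Assumptions, notation and well posedness}\label{S:wp}

We write $(\cdot,\cdot)$ and $\norm\cdot$ for the inner product and norm of the real space $H=L^2(U)$, and $|\cdot|$ for the Euclidean norm. We set $V=H^1_0(U)$ and $\tau(t)=\int_0^t\alpha(s)ds$. The constant $C$ may change from line to line. The following assumption is in force throughout.

\begin{assumption}\label{A:rate}
The function $\alpha\ge0$ is measurable, $\bar\alpha=\sup_t\alpha(t)<\infty$, and $\tau(t)\to\infty$.
\end{assumption}

The last condition is necessary: for $F=f=0$ we have $\theta(t)=e^{-\gamma\tau(t)}\theta_0$. The PDE satisfies one of the next two assumptions.

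\begin{assumption}[Linear case]\label{A:lin}
The operator $-A$ generates a strongly continuous semigroup on $H$ with $\norm{S(t)}\le Ce^{-2\mu t}$ for some $\mu>0$. We have $F=0$, and $f:\R^d\to H$ has a Lipschitz derivative whose operator norm satisfies $\norm{Df(\theta)}\le L$, where $L>0$. The data $u_0,\hat u_0$ belong to $H$.
\end{assumption}

This contains the setting of \cite{SS}. Solutions are understood in the mild sense, and $g=Df(\theta)^\dagger\hat u+\gamma\theta$.

\begin{assumption}[Nonlinear case]\label{A:non}
The domain $U$ is Lipschitz and $A=-\nabla\cdot(a\nabla)$, where $a(x)$ is symmetric, bounded and measurable, with $a\ge\nu I$ for some $\nu>0$. The functions $F(x,u,\theta)\in\R^n$ and $f(x,u,\theta)\in\R$ are measurable in $x$ and $C^2$ in $(u,\theta)$, and $f_u\le0$. For each $R$:
\begin{itemize}
\item $F$, $f$ and their derivatives in $(u,\theta)$ up to order two are bounded on $\{|u|\le R,\ |\theta|\le R\}$;
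\item $F_u$ and $f_u$ are bounded on $\{|\theta|\le R\}$.
\end{itemize}
The data satisfy $u_0\in L^\infty(U)$ and $\hat u_0\in V$.
\end{assumption}

Here solutions are weak solutions, and $\norm p_V^2=\int_Ua\nabla p\cdot\nabla p$. We call the bounds \emph{uniform in $\theta$} if they hold without the restriction $|\theta|\le R$. This is the analogue of the hypothesis on $f$ in \cite{SS}. The quadratic flux in \eqref{eq:burgers} will be handled by truncation.

\begin{theorem}\label{T:wp}
Under Assumption \ref{A:lin} or \ref{A:non}, equations \eqref{eq:state} and \eqref{eq:adjoint} are uniquely solvable, \eqref{eq:grad} holds, and \eqref{eq:alg} has a unique maximal solution.
\begin{enumerate}
\item[(a)] In the linear case the solution is global, and $\nabla J$ is Lipschitz on each sublevel set of $J$.
\item[(b)] In the nonlinear case $\theta\mapsto u^*\in V\cap L^\infty$ is $C^1$, while $\theta\mapsto\hat u^*\in V$ and $\nabla J$ are locally Lipschitz. The solution is global if $\theta$ stays bounded. As long as $|\theta|\le R$, there are $C,\mu>0$, depending on $R$ but not on $\alpha$ or the initial data, such that
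\begin{equation}\label{eq:apriori}
\norm{u(t)}_\infty+\norm{\hat u(t)}_V\le C+Ce^{-\mu t}\big(\norm{u_0}_\infty+\norm{\hat u_0}_V\big).
\end{equation}
If the bounds are uniform in $\theta$, then $C$ and $\mu$ do not depend on $R$.
\end{enumerate}
\end{theorem}

In the nonlinear case the next lemma takes the place of coercivity. For measurable $b(t,x)$ and $c(t,x)$ with $|b|\le B$ and $0\le c\le B$, put
\[
\cL w=Aw+\nabla\cdot(bw)+cw,\qquad\cL^\dagger p=Ap-b\cdot\nabla p+cp.
\]
Let $P(t,s)$ and $Q(t,s)$ be the solution operators of $\partial_tw+\cL w=0$ and $\partial_tp+\cL^\dagger p=0$, both solved forward in time with zero Dirichlet data. For $G=G_0+\nabla\cdot G_1$ write $[G]=\norm{G_0}_\infty+\norm{G_1}_\infty$.

\begin{lemma}\label{L:stab}
Let $U$ and $A$ be as in Assumption \ref{A:non}. There are $C,\mu>0$, depending only on $U$, $a$ and $B$, with the following properties.
\begin{enumerate}
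\item[(i)] Each of $\norm{P(t,s)}_{H\to H}$, $\norm{P(t,s)}_{L^\infty\to L^\infty}$, $\norm{Q(t,s)}_{V\to V}$ and $(t-s)^{1/2}\norm{Q(t,s)}_{H\to V}$ is at most $Ce^{-2\mu(t-s)}$.
\item[(ii)] If $\partial_tw+\cL w=G$ and $w(0)=0$, then $\norm{w(t)}_\infty\le C\sup_{s\le t}[G(s)]$.
\item[(iii)] If $b,c$ do not depend on $t$, then $\cL,\cL^\dagger:V\to V'$ have inverses of norm at most $C$, and $\norm{\cL^{-1}G}_\infty\le C[G]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the classical energy and De Giorgi estimates on time intervals of length one \cite[Chapter III, \S\S2--4, 7, 8]{LSU}. If $w$ solves either equation with right side $G$, then for $s\le t\le s+1$
\begin{gather}
\norm{w(t)}^2+\int_s^t\norm w_V^2\le C\Big(\norm{w(s)}^2+\int_s^t\norm G_{V'}^2\Big),\label{eq:en}\\
\norm{w(t)}_\infty\le C\big(\norm{w(s)}_\infty+\sup_{[s,t]}[G]\big),\qquad
\norm{w(s+1)}_\infty\le C\norm{w(s)}\ \text{ if }G=0.\label{eq:dg}
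\end{gather}
By the weak maximum principle, $Q$ preserves positivity and $Q(t,s)1\le1$.

Let $p(t)=Q(t,s)1$. For $0<\rho<1$ put $W=-\log(1-\rho p)$ and $y=\int_U(W-\rho p)\ge0$. Test the equation for $p$ with $\rho/(1-\rho p)-\rho$, which is nonnegative and belongs to $V$. This gives
\[
\dot y+\nu\norm{\nabla W}^2\le B\int_U|\nabla W|\le\frac\nu2\norm{\nabla W}^2+C.
\]
Poincar\'e's inequality yields $y\le\int_UW\le C\norm{\nabla W}$. Hence $\dot y\le C-y^2/C$, and $y(s+1)\le C$ whatever the value of $y(s)$. Letting $\rho\uparrow1$, we obtain $\int_U-\log(1-p(s+1))\le C$. The set $E=\{p(s+1)>1-\delta\}$ therefore has measure at most $C/|\log\delta|$. Since $p(s+1)\le1-\delta+\delta\mathbf 1_E$, estimate \eqref{eq:dg} gives
\[
p(s+2)\le1-\delta+C\delta|E|^{1/2}\le1-\delta/2
\]
for a small $\delta=\delta(U,a,B)$. By positivity and iteration, $\norm{Q(t,s)}_{L^\infty\to L^\infty}$ decays exponentially.

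By \eqref{eq:en}, \eqref{eq:dg} and $L^\infty\subset H$, so does $\norm{Q(t,s)}_{H\to H}$. The adjoint of $P(t,s)$ is the operator $Q(t,s)$ for the time-reversed coefficients, which obey the same bounds. Thus $P$ decays exponentially in $H$, and by \eqref{eq:dg} also in $L^\infty$. Next, for any solution of $\partial_tp+\cL^\dagger p=0$, testing with $Ap$ gives $\frac d{dt}\norm p_V^2\le C\norm p_V^2$. Hence $\norm{p(t)}_V^2\le C\norm{p(r)}_V^2$ for $s\le r\le t\le s+1$. Integrating in $r$ and using \eqref{eq:en}, we get $(t-s)\norm{p(t)}_V^2\le C\norm{p(s)}^2$. These bounds and the decay in $H$ prove (i).

For (ii), split $G$ into pieces supported on unit time intervals, apply \eqref{eq:dg} and (i) to each, and sum the geometric series. With \eqref{eq:en} in place of \eqref{eq:dg}, the same argument gives $\norm{w(t)}\le C\sup\norm G_{V'}$.

For (iii), let $w\in V$ solve $\cL w=G$. Then $w-P(t,0)w$ solves the problem in (ii). Letting $t\to\infty$ gives $\norm w_\infty\le C[G]$ and $\norm w\le C\norm G_{V'}$. Testing with $w$ then gives $\norm w_V\le C\norm G_{V'}$. The Fredholm alternative and duality complete the proof.
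\end{proof}

\begin{proof}[Proof of Theorem \ref{T:wp}]
(a) We have $u^*=A^{-1}f(\theta)$ and $\hat u^*=(A^\dagger)^{-1}(u^*-h)$, so \eqref{eq:grad} is the chain rule. The map $\hat u^*$ is Lipschitz and $\norm{\hat u^*}\le C\sqrt J$, which gives the claim on $\nabla J$. The nonlinearity in \eqref{eq:alg} is Lipschitz on bounded subsets of $H\times H\times\R^d$ and grows at most linearly. Picard iteration and Gronwall's inequality give a unique global solution.

(b) Let $|\theta|\le R$. For any functions $u_1,u_2$, the mean value theorem gives
\begin{equation}\label{eq:mvt}
F(u_1,\theta)-F(u_2,\theta)=b\,(u_1-u_2),\qquad f(u_1,\theta)-f(u_2,\theta)=-c\,(u_1-u_2),
\end{equation}
with $b,c$ as in Lemma \ref{L:stab} and $B=B(R)$. The adjoint operator is $\cL^\dagger$ with $b=F_u$ and $c=-f_u$. If we subtract two adjoint equations and keep the operator of the first, the right side for $\hat u_1-\hat u_2$ is
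\[
\rho=u_1-u_2+\big(F_u(u_1,\theta_1)-F_u(u_2,\theta_2)\big)\cdot\nabla\hat u_2+\big(f_u(u_1,\theta_1)-f_u(u_2,\theta_2)\big)\hat u_2.
\]
For $(u_i,\theta_i)$ in a bounded subset of $L^\infty\times\R^d$,
\begin{equation}\label{eq:rho}
\norm\rho\le C\big(1+\norm{\hat u_2}_V\big)\big(\norm{u_1-u_2}_\infty+|\theta_1-\theta_2|\big).
\end{equation}

For a prescribed continuous path $\theta$, the nonlinearity of the state equation is globally Lipschitz from $H$ to $V'$. So that equation has a unique weak solution for every initial value in $H$. Using \eqref{eq:mvt} with $u_2=0$ and Lemma \ref{L:stab}(i),(ii), we get $\norm{u(t)}_\infty\le C+Ce^{-2\mu t}\norm{u_0}_\infty$. Duhamel's formula and Lemma \ref{L:stab}(i) give the bound on $\hat u$ in \eqref{eq:apriori}. The constants involve only $h$, $U$, $a$ and the bounds on $F_u$, $f_u$, $F(\cdot,0,\theta)$ and $f(\cdot,0,\theta)$.

For two paths and the same $(u_0,\hat u_0)$, Lemma \ref{L:stab}(ii) gives $\sup_t\norm{u_1-u_2}_\infty\le C\sup_t|\theta_1-\theta_2|$. By \eqref{eq:rho} the same bound holds for $\norm{\hat u_1-\hat u_2}_V$, and hence for $|g_1-g_2|$. Thus $\theta\mapsto\theta_0-\int_0^\cdot\alpha g$ is a contraction on a short interval, whose length depends only on $\bar\alpha$ and the norms of the data. With \eqref{eq:apriori}, this proves existence, uniqueness and the continuation criterion.

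Now freeze $\theta$. By \eqref{eq:mvt} and Lemma \ref{L:stab}(i), the time-$t$ map of the state equation is a strict contraction of $H$ for large $t$. These maps commute, so they have a unique common fixed point, which attracts every solution. It is the unique solution $u^*\in V$ of \eqref{eq:state}. By Lemma \ref{L:stab}(iii), $u^*$ is bounded and $\hat u^*$ exists and is unique. The map
\begin{equation}\label{eq:ift}
(u,\theta)\mapsto u+A^{-1}\big(\nabla\cdot F(u,\theta)-f(u,\theta)\big)
\end{equation}
is $C^1$ from $(V\cap L^\infty)\times\R^d$ to $V\cap L^\infty$. Its derivative in $u$ is $A^{-1}\cL$ with $b=F_u$ and $c=-f_u$. This has the bounded inverse $y\mapsto y-\cL^{-1}(\nabla\cdot(by)+cy)$. By the implicit function theorem, $u^*$ is $C^1$ and
\begin{equation}\label{eq:sens}
\cL\,Du^*=f_\theta-\nabla\cdot F_\theta.
\end{equation}
Pairing with $\hat u^*$ proves \eqref{eq:grad}. Finally, \eqref{eq:rho} and Lemma \ref{L:stab}(iii) show that $\hat u^*$, and hence $\nabla J$, is locally Lipschitz.
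\end{proof}

\section{Convergence to a stationary point}\label{S:conv}

Define the tracking errors and the gradient error by
\[
\phi(t)=u(t)-u^*(\theta(t)),\qquad\Psi(t)=\hat u(t)-\hat u^*(\theta(t)),\qquad\cR(t)=g(t)-\nabla J(\theta(t)).
\]
Let $\cE=\norm\phi+\norm\Psi$ in the linear case and $\cE=\norm\phi_\infty+\norm\Psi_V$ in the nonlinear case. We say that \emph{the algorithm converges} if $J(\theta(t))$ has a finite limit and
\begin{equation}\label{eq:conv}
\lim_{t\to\infty}\nabla J(\theta(t))=0,\qquad\lim_{t\to\infty}\cE(t)=0,\qquad\int_0^\infty\alpha|\nabla J(\theta)|^2dt<\infty.
\end{equation}
The last property implies $\min_{s\le t}|\nabla J(\theta(s))|^2=o(1/\tau(t))$.

\begin{theorem}\label{T:linear}
Under Assumption \ref{A:lin}, the number $\alpha_c$ in \eqref{eq:ac} is positive and finite. If
\[
\limsup_{t\to\infty}\alpha(t)<\alpha_c,
\]
then the algorithm converges for all $h\in H$, all $\gamma\ge0$ and all initial data. If $(Av,v)\ge\lambda\norm v^2$ on $D(A)$ with $\lambda>0$, then $\alpha_c\ge\lambda^3/(2L^2)$.
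\end{theorem}

\begin{theorem}\label{T:nonlinear}
Let Assumption \ref{A:non} hold.
\begin{enumerate}
\item[(a)] For each $R$ there is $\alpha_R>0$ such that, if $\limsup\alpha<\alpha_R$, the algorithm converges along every global solution with $\limsup|\theta(t)|<R$.
\item[(b)] Suppose that $\gamma>0$ and that the bounds are uniform in $\theta$. Then all solutions are global and bounded. There is $\alpha_*>0$ such that the algorithm converges for all initial data whenever $\limsup\alpha<\alpha_*$.
\item[(c)] Let $\Omega\ni\theta_0$ be bounded and open, with $J(\theta_0)<\min_{\partial\Omega}J$. If $\bar\alpha$ is small enough, depending on $\Omega$ and the initial data, then $\theta$ stays in $\Omega$ and the algorithm converges. For $\gamma>0$, every sufficiently large ball is such a set $\Omega$.
\end{enumerate}
\end{theorem}

We estimate the errors in Subsection \ref{SS:decay} and deduce both theorems in Subsection \ref{SS:proof}.

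\subsection{Decay estimates for the tracking errors}\label{SS:decay}

In \cite{SS} the errors are bounded by a multiple of $\alpha(t)$, which leads to the condition $\alpha\in L^2$. We compare them instead with the solution of
\begin{equation}\label{eq:z}
\dot z=-\mu z+|\dot\theta|,\qquad z(0)=\cE(0).
\end{equation}
By Young's inequality,
\begin{equation}\label{eq:z2}
\frac d{dt}z^2\le-\mu z^2+\frac{\bar\alpha}\mu\,\alpha|g|^2.
\end{equation}

\begin{lemma}\label{L:track}
In the linear case there are $K,\mu>0$, depending only on $A$ and $L$, such that
\begin{equation}\label{eq:track}
\cE(t)+|\cR(t)|\le Kz(t).
\end{equation}
In the nonlinear case \eqref{eq:track} holds as long as $|\theta|\le R$ and $\norm u_\infty\le R$. There $K$ and $\mu$ depend on $R$, but not on $\alpha$ or the initial data.
\end{lemma}

\begin{proof}
Since $z(s)\le e^{\mu(t-s)}z(t)$ for $s\le t$,
\begin{equation}\label{eq:zconv}
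\int_0^t\big(1+(t-s)^{-1/2}\big)e^{-2\mu(t-s)}z(s)\,ds\le Cz(t).
\end{equation}
In the linear case put $w=\frac d{dt}f(\theta(t))$, so that $\norm w\le L|\dot\theta|$. In the mild sense,
\begin{equation}\label{eq:err}
\dot\phi=-A\phi-A^{-1}w,\qquad\dot\Psi=-A^\dagger\Psi+\phi-(A^\dagger)^{-1}A^{-1}w.
\end{equation}
Duhamel's formula gives $\norm\phi\le Cz$, and then $\norm\Psi\le Cz$ by \eqref{eq:zconv}. Also $\cR=Df(\theta)^\dagger\Psi$.

In the nonlinear case $\partial_t\phi+\cL\phi=-Du^*(\theta)\dot\theta$, with coefficients given by \eqref{eq:mvt}. The right side has $L^\infty$ norm at most $C|\dot\theta|$, so $\norm\phi_\infty\le Cz$ by Lemma \ref{L:stab}(i). Next, with $b=F_u(u,\theta)$ and $c=-f_u(u,\theta)$,
\[
\partial_t\Psi+\cL^\dagger\Psi=\rho-\frac d{dt}\hat u^*(\theta(t)).
\]
Here $\norm\rho\le C\norm\phi_\infty$ by \eqref{eq:rho} with $\hat u_2=\hat u^*$. The last term has $V$ norm at most $C|\dot\theta|$ for almost every $t$. Lemma \ref{L:stab}(i) and \eqref{eq:zconv} give $\norm\Psi_V\le Cz$. Subtracting \eqref{eq:grad} from $g$ gives $|\cR|\le C(\norm\Psi_V+\norm\phi_\infty)$.
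\end{proof}

Along the algorithm,
\begin{equation}\label{eq:dJ}
\frac d{dt}J(\theta(t))=-\alpha|g|^2-\cR\cdot\dot\theta.
\end{equation}
We therefore look for the smallest $k$ such that
\begin{equation}\label{eq:work}
-\int_s^t\cR\cdot\dot\theta\le k\int_s^t|\dot\theta|^2+Cz(s)^2\qquad\text{for all }0\le s\le t.
\end{equation}
Equation \eqref{eq:z} gives $z|\dot\theta|=\mu^{-1}|\dot\theta|^2-\mu^{-1}\dot z^2-z\dot z$. Hence \eqref{eq:track} always implies \eqref{eq:work} with $k=K/\mu$. In the linear case we can do better, because only the Hermitian part of the frequency response contributes to the integral.

\begin{lemma}\label{L:freq}
Under Assumption \ref{A:lin} we have $0<\kappa<\infty$, and \eqref{eq:work} holds for every $k>\kappa L^2$. If $(Av,v)\ge\lambda\norm v^2$ on $D(A)$ with $\lambda>0$, then $\kappa\le2/\lambda^3$.
\end{lemma}

\begin{proof}
Solving \eqref{eq:err} from time $s$ gives
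\begin{gather*}
\Psi(t)=\Psi_s(t)-\int_s^t\cK(t-r)w(r)\,dr,\\
\cK(t)=S^\dagger(t)(A^\dagger)^{-1}A^{-1}+\int_0^tS^\dagger(t-r)S(r)A^{-1}dr,
\end{gather*}
where $\Psi_s$ is the solution for $w=0$. By Lemma \ref{L:track}, $\norm{\Psi_s(t)}\le Ce^{-\mu(t-s)}z(s)$.

Complexify $H$ and put $G(\omega)=(i\omega+A^\dagger)^{-1}(i\omega+A)^{-1}$. The Fourier transform of $\cK$, extended by zero to $t<0$, is
\[
\widehat\cK(\omega)=(i\omega+A^\dagger)^{-1}(A^\dagger)^{-1}A^{-1}+G(\omega)A^{-1}=\frac{G(0)-G(\omega)}{i\omega}\qquad(\omega\ne0).
\]
The second equality uses $i\omega(i\omega+A)^{-1}A^{-1}=A^{-1}-(i\omega+A)^{-1}$ and the same identity for $A^\dagger$. The real operator $Z=(A^2+\omega^2)^{-1}$ maps $H$ onto $D(A^2)$, and $(i\omega+A)^{-1}=AZ-i\omega Z$. Therefore
\begin{equation}\label{eq:MN}
G(\omega)=M(\omega)-i\omega N(\omega),\qquad M=(AZ)^\dagger AZ-\omega^2Z^\dagger Z,\qquad N=Z^\dagger AZ+(AZ)^\dagger Z.
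\end{equation}
The operators $M$ and $N$ are real, bounded and self-adjoint. They are even and continuous in $\omega$. It follows that $N(\omega)$ is the Hermitian part of $\widehat\cK(\omega)$. Since $(Nv,v)=2(AZv,Zv)$,
\begin{equation}\label{eq:kappaN}
\kappa=\sup_{\omega>0}\ \sup_{\norm v=1}(N(\omega)v,v).
\end{equation}
Thus $\kappa\le\int_0^\infty\norm{\cK(t)}dt<\infty$. In the coercive case $\norm{S(t)}\le e^{-\lambda t}$, so $\norm{\cK(t)}\le(\lambda^{-2}+t\lambda^{-1})e^{-\lambda t}$ and $\kappa\le2/\lambda^3$. If $\kappa\le0$, then $\norm{S(t)v}$ would be nondecreasing for every $v\in D(A^2)$, which contradicts exponential stability.

Let $w_1=w\mathbf 1_{[s,t]}$. Since $\cR\cdot\dot\theta=(\Psi,w)$, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
-\int_s^t\cR\cdot\dot\theta=\frac1{2\pi}\int_\R\big\langle N(\omega)\widehat w_1,\widehat w_1\big\rangle d\omega-\int_s^t(\Psi_s,w),
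\end{equation}
where $\langle\cdot,\cdot\rangle$ is the Hermitian inner product. The first term is at most $\kappa L^2\int_s^t|\dot\theta|^2$. For any $\epsilon>0$, the second is at most $\epsilon\int_s^t|\dot\theta|^2+C_\epsilon z(s)^2$.
\end{proof}

\subsection{Proofs of Theorems \ref{T:linear} and \ref{T:nonlinear}}\label{SS:proof}

\begin{lemma}\label{L:descent}
Suppose that \eqref{eq:track} and \eqref{eq:work} hold on $[0,\infty)$, with $k\limsup\alpha<1$. In the nonlinear case suppose also that $\theta$ is bounded. Then the algorithm converges, $z\to0$, and there are $T,\delta>0$ such that
\begin{equation}\label{eq:descent}
J(\theta(t))+\delta\int_s^t\alpha|g|^2\le J(\theta(s))+Cz(s)^2\qquad\text{for }T\le s\le t.
\end{equation}
\end{lemma}

\begin{proof}
Choose $T$ and $\delta$ with $k\alpha\le1-\delta$ on $[T,\infty)$. Then \eqref{eq:descent} follows from \eqref{eq:dJ} and \eqref{eq:work}. Since $J\ge0$, we get $\alpha|g|^2\in L^1$. By \eqref{eq:z2}, $z\in L^2$ and $z\to0$. Hence $\cE\to0$ and $\alpha|\nabla J(\theta)|^2\in L^1$. Letting first $t\to\infty$ and then $s\to\infty$ in \eqref{eq:descent}, we find $\limsup J(\theta(t))\le\liminf J(\theta(s))<\infty$. So $J(\theta(t))$ has a finite limit.

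By Theorem \ref{T:wp}, $\nabla J$ is Lipschitz on the range of $\theta$. Given $t$, choose $t'$ with $\tau(t')=\tau(t)+1$. By the Cauchy--Schwarz inequality, $|\theta(s)-\theta(t)|^2\le\int_t^\infty\alpha|g|^2$ for $s\in[t,t']$. Averaging over $[t,t']$ with weight $\alpha$ gives
\[
|\nabla J(\theta(t))|^2\le2\int_t^{\infty}\alpha|\nabla J(\theta)|^2+C\int_t^\infty\alpha|g|^2\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:linear}]
Choose $k>\kappa L^2$ with $k\limsup\alpha<1$, and apply Lemmas \ref{L:track}, \ref{L:freq} and \ref{L:descent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:nonlinear}]
(a) By \eqref{eq:apriori}, after a finite time both $|\theta|$ and $\norm u_\infty$ are bounded by a constant that depends only on $R$. Take this time as the origin. Then Lemma \ref{L:track} holds with $K,\mu$ depending only on $R$, and \eqref{eq:work} holds with $k=K/\mu$. Lemma \ref{L:descent} gives the claim with $\alpha_R=\mu/K$.

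(b) Now \eqref{eq:apriori} holds on the whole interval of existence, so $|g-\gamma\theta|$ is bounded there. Since $\frac d{dt}|\theta|\le\alpha(|g-\gamma\theta|-\gamma|\theta|)$, the solution is bounded and global. For large $t$, \eqref{eq:apriori} gives $|g-\gamma\theta|\le C_0$ with $C_0$ independent of the initial data. Thus $\limsup|\theta|\le C_0/\gamma$, and (a) applies.

(c) While $\theta\in\overline\Omega$, estimate \eqref{eq:apriori} and Lemma \ref{L:track} give \eqref{eq:track} with $K,\mu$ independent of $\alpha$. By \eqref{eq:dJ}, $\frac d{dt}J\le-\frac12\alpha|g|^2+\frac12\bar\alpha K^2z^2$. Together with \eqref{eq:z2}, this shows that
\[
J(\theta(t))+\frac{\bar\alpha K^2}{2\mu}z(t)^2
\]
is nonincreasing when $\bar\alpha<\mu/K$. For small $\bar\alpha$ its initial value is below $\min_{\partial\Omega}J$. So $\theta$ never reaches $\partial\Omega$, and Lemma \ref{L:descent} applies with $k=K/\mu$.
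\end{proof}

\section{Optimality of the critical learning rate}\label{S:sharp}

This section concerns the linear case with a constant learning rate $\alpha>0$. Call $f:\R^d\to H$ \emph{admissible} if it is smooth, if it and all its derivatives are bounded, and if $\norm{Df}\le L$. Such $f$ satisfy Assumption \ref{A:lin} and the bounds on the source term in \cite{SS}.

\begin{theorem}\label{T:periodic}
Let $A$ be as in Assumption \ref{A:lin}, and let $h\in H$, $\gamma>0$ and $d\ge1$. For every $\alpha>\alpha_c$ there is an admissible $f$ for which \eqref{eq:alg} has a periodic solution with $\nabla J(\theta(t))\not\to0$.
\end{theorem}

For the operators of \cite{SS} we can also settle the endpoint and make the failure generic.

\begin{theorem}\label{T:selfadjoint}
Let $A\ge\lambda>0$ be self-adjoint, with $Ae_1=\lambda e_1$ for a unit vector $e_1$. Let $h\in H$ and $\gamma>0$. Then $\alpha_c=\lambda^3/(2L^2)$, and the following hold.
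\begin{enumerate}
\item[(a)] If $\alpha\le\alpha_c$, then $\nabla J(\theta(t))\to0$ for all initial data and every bounded $f$ satisfying Assumption \ref{A:lin}.
\item[(b)] If $\alpha>\alpha_c$, there is an admissible $f$ such that $J$ is strongly convex and $\nabla J(\theta(t))\not\to0$, unless $\big((u_0,e_1),(\hat u_0,e_1),\theta_1(0)\big)$ lies in a fixed Lebesgue null subset of $\R^3$.
\end{enumerate}
\end{theorem}

In both constructions $f$ depends only on $\theta_1$. The other coordinates decouple, so we take $d=1$ there. An oscillation must satisfy one complex equation. We use the slope of $f$ to solve its imaginary part, which is possible above $\alpha_c$, and the curvature of $f$ to solve its real part.

\begin{proof}[Proof of Theorem \ref{T:periodic}]
For a unit vector $v\in H$ put $m_0(\omega)=(M(\omega)v,v)$ and $m_1(\omega)=(N(\omega)v,v)$. By \eqref{eq:kappaN} we can choose $v$ so that $\alpha L^2m_1>1$ on an open interval $I\subset(0,\infty)$. By \eqref{eq:MN}, $m_0-i\omega m_1$ is the Fourier transform of
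\[
\Gamma(t)=\int_0^t\big(S(r)v,S(t-r)v\big)dr,\qquad t\ge0.
\]
This kernel decays exponentially. Hence $m_0$ is real analytic and vanishes at infinity. Since $m_0(0)=\norm{A^{-1}v}^2>0$, it is not constant. By considering the first nonconstant term of its Taylor series at $0$, we see that $m_0(j\omega)-m_0(\omega)$ is not identically zero for any integer $j\ne\pm1$. Each of these functions has countably many zeros, so we may fix $\omega\in I$ with
\begin{equation}\label{eq:nonres}
m_0(j\omega)\ne m_0(\omega)\qquad\text{for all integers }j\ne\pm1.
\end{equation}

Take $f(\theta)=\varphi(\theta)v$, where near $\theta=1$
\[
\varphi(\theta)=y_0+\ell(\theta-1)+\frac c2(\theta-1)^2.
\]
We regard $\ell>0$ and $\beta\in\R$ as free parameters, and determine $c$ and $y_0$ by
\[
c=\ell(1-\beta/\gamma),\qquad m_0(0)y_0-(h,A^{-1}v)=-\gamma/\ell.
\]
For periodic $\theta$, the functions
\[
u(t)=\int_0^\infty S(r)f(\theta(t-r))\,dr,\qquad\hat u(t)=\int_0^\infty S^\dagger(r)\big(u(t-r)-h\big)dr
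\]
are periodic solutions of the first two equations in \eqref{eq:alg}. They satisfy $(\hat u,v)=\Gamma*\varphi(\theta)-(h,A^{-1}v)$. With $\theta=1+\epsilon x$, the third equation becomes, after division by $\alpha\epsilon$,
\begin{equation}\label{eq:hopf}
\alpha^{-1}\dot x+\beta x+(\ell+\epsilon cx)\,\Big[\Gamma*\Big(\ell x+\frac{\epsilon c}2x^2\Big)\Big]=0.
\end{equation}

We seek $x=\cos\omega t+x^\perp$, where $x^\perp$ is a real $2\pi/\omega$-periodic $H^1$ function with no Fourier modes $\pm1$. The left side of \eqref{eq:hopf} is a smooth function of $(\epsilon,\ell,\beta,x^\perp)$ with values in the periodic $L^2$ space. At $\epsilon=0$ it is linear in $x$, and it multiplies $e^{ij\omega t}$ by
\[
D_j=\beta+\ell^2m_0(j\omega)+ij\omega\big(\alpha^{-1}-\ell^2m_1(j\omega)\big).
\]
Set $\ell_0=(\alpha m_1(\omega))^{-1/2}<L$ and $\beta_0=-\ell_0^2m_0(\omega)$. At these values $D_{\pm1}=0$, so $(0,\ell_0,\beta_0,0)$ is a solution. By \eqref{eq:nonres} and the boundedness of $\widehat\Gamma$, we have $|D_j|\ge(1+|j|)/C$ for $j\ne\pm1$. The derivative in $x^\perp$ is therefore an isomorphism onto the $L^2$ functions with no modes $\pm1$. The derivatives in $\beta$ and $\ell$ are
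\[
\cos\omega t\qquad\text{and}\qquad2\ell_0\big(m_0(\omega)\cos\omega t+\omega m_1(\omega)\sin\omega t\big),
\]
and these span the remaining two dimensions. By the implicit function theorem, \eqref{eq:hopf} has a solution $(\ell,\beta,x^\perp)$ for each small $\epsilon>0$, and it tends to $(\ell_0,\beta_0,0)$ as $\epsilon\to0$.

For small $\epsilon$ we have $|\varphi'|<L$ near the range of $\theta$. We modify $\varphi$ away from that range so that $\varphi\in C_c^\infty(\R)$ and $|\varphi'|\le L$. Then $f$ is admissible. The range of $\theta$ is a nondegenerate interval. On it $J'$ agrees with a polynomial whose derivative at $1$ is $\beta+\ell^2m_0(0)$, and this number is nonzero for small $\epsilon$ by \eqref{eq:nonres} with $j=0$. So the periodic function $J'(\theta(t))$ is not identically zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:selfadjoint}]
By the spectral theorem,
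\begin{equation}\label{eq:Nsa}
N(\omega)=2A(A^2+\omega^2)^{-2}\le\frac2{\lambda(\lambda^2+\omega^2)}=\frac2{\lambda^3}\Big(1-\frac{\omega^2}{\lambda^2+\omega^2}\Big).
\end{equation}
Equality holds at $\omega=0$ on $e_1$. Hence $\kappa=2/\lambda^3$.

(a) Since $f$ is bounded, so are $u$ and $\hat u$. Since $\gamma>0$, so are $\theta$, $g$ and $w=\frac d{dt}f(\theta)$. Let $\dot y=\lambda(w-y)$ with $y(0)=0$. The map $w\mapsto\dot y/\lambda$ is causal and has Fourier multiplier $i\omega/(\lambda+i\omega)$. Thus \eqref{eq:planch} and \eqref{eq:Nsa} give
\[
-\int_0^t\cR\cdot\dot\theta\le\kappa\int_0^t\big(\norm w^2-\lambda^{-2}\norm{\dot y}^2\big)+C.
\]
By \eqref{eq:dJ},
\[
\int_0^\infty\big(\alpha|g|^2-\kappa\norm w^2\big)+\frac\kappa{\lambda^2}\int_0^\infty\norm{\dot y}^2<\infty,
\]
and the first integrand is nonnegative because $\alpha\kappa L^2\le1$. The primitive $\int_0^ty=f(\theta(t))-f(\theta_0)-y(t)/\lambda$ is bounded. Comparing $y(t)$ with its mean on $[t,t+r]$, we get
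\[
\norm{y(t)}\le C/r+\sqrt r\,\norm{\dot y}_{L^2(t,\infty;H)}\qquad\text{for every }r>0.
\]
So $y\to0$. As $w=y+\dot y/\lambda$, it follows that $\int_t^{t+1}\norm w^2\to0$, and then that $\int_t^{t+1}|g|^2\to0$. Hence $z\to0$, $\cR\to0$ and $\int_t^{t+1}|\nabla J(\theta)|^2\to0$. The function $t\mapsto\nabla J(\theta(t))$ is Lipschitz, so it tends to zero.

(b) Since $2\alpha L^2>\lambda^3$, we can choose $\ell\in(0,L)$ and $q\in(0,\gamma)$ so that $\beta=q-\ell^2/\lambda^2$ satisfies
\begin{equation}\label{eq:neg}
\lambda^2+2\lambda\alpha\beta<0.
\end{equation}
For small $\eta>0$ take $\zeta\in C_c^\infty((-\infty,1+\eta))$ with
\[
0\le\zeta\le\gamma+\eta,\qquad\zeta'\le\gamma-q,\qquad\zeta(1)=\gamma,\qquad\zeta'(1)=\gamma-q.
\]
Such a function rises slowly up to $1$ and falls quickly afterwards. With $h_1=(h,e_1)$, define
\[
\psi(\theta)=\Big(\frac{\gamma^2\lambda^2}{\ell^2}-2\int_1^\theta\zeta\Big)^{1/2},\qquad\varphi=\lambda(\psi+h_1),\qquad f(\theta)=\varphi(\theta)e_1.
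\]
Then $\varphi'=-\lambda\zeta/\psi$ and $\psi^2\ge\gamma^2\lambda^2/\ell^2-2\eta(\gamma+\eta)$. So $\varphi'(1)=-\ell$, and $f$ is admissible for small $\eta$. Up to a constant, $J=\frac12\psi^2+\frac\gamma2\theta^2$. Thus $J'=\gamma\theta-\zeta$ and $J''\ge q$, with $J'(1)=0$ and $J''(1)=q$.

The components $v=(u,e_1)$ and $p=(\hat u,e_1)$ satisfy the closed system
\[
\dot v=-\lambda v+\varphi(\theta),\qquad\dot p=-\lambda p+v-h_1,\qquad\dot\theta=-\alpha\big(\varphi'(\theta)p+\gamma\theta\big).
\]
If $J'(\theta(t))\to0$, then $\theta\to1$ and $(v,p,\theta)$ tends to the unique equilibrium. There $p=\psi(1)/\lambda$ and $\gamma+\varphi''(1)p=J''(1)-\psi'(1)^2=\beta$. The linearization has characteristic polynomial
\[
(s+\lambda)^2(s+\alpha\beta)+\alpha\ell^2.
\]
Its coefficient of $s$ is negative by \eqref{eq:neg}. A real monic polynomial with all roots in the closed left half-plane has nonnegative coefficients, so some root has positive real part. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, applied to the time-one map, every orbit that converges to the equilibrium lies at all large integer times in a fixed $C^1$ manifold of dimension at most two. The flow maps are diffeomorphisms of $\R^3$. The initial points of these orbits therefore lie in a countable union of null sets.
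\end{proof}

\section{Convergence rates}\label{S:rate}

We say that $J$ has {\L}ojasiewicz exponent $\sigma\in[\frac12,1)$ at a stationary point $\theta^*$ if
\begin{equation}\label{eq:loj}
|J(\theta)-J(\theta^*)|^\sigma\le C|\nabla J(\theta)|\qquad\text{near }\theta^*.
\end{equation}
Such an exponent exists whenever $J$ is real analytic near $\theta^*$ \cite{Loj}. By Taylor's theorem one may take $\sigma=\frac12$ under the following local condition.

\begin{assumption}\label{A:min}
We have $\nabla J(\theta^*)=0$, and $J$ has a Lipschitz Hessian near $\theta^*$. The smallest eigenvalue $q$ of $\Sigma=\nabla^2J(\theta^*)$ is positive.
\end{assumption}

\begin{theorem}\label{T:rate}
Consider a solution covered by Theorem \ref{T:linear} or \ref{T:nonlinear}, and let $\theta^*$ be a limit point of $\theta(t)$. One always exists when $\gamma>0$.
\begin{enumerate}
\item[(a)] If \eqref{eq:loj} holds, then $\theta$ has finite length and converges to $\theta^*$. For large $t$,
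\[
|\theta(t)-\theta^*|\le
\begin{cases}
Ce^{-\tau(t)/C},&\sigma=\frac12,\\
C\tau(t)^{-(1-\sigma)/(2\sigma-1)},&\sigma>\frac12.
\end{cases}
\]
\item[(b)] If Assumption \ref{A:min} holds and $\alpha\to0$, then $|\theta(t)-\theta^*|=O(e^{-p\tau(t)})$ for every $p<q$. If moreover $\alpha\in L^2$, then
\begin{equation}\label{eq:exact}
e^{q\tau(t)}\big(\theta(t)-\theta^*\big)\longrightarrow\xi\qquad\text{for some }\xi\in\ker(\Sigma-qI).
\end{equation}
\end{enumerate}
The exponent $q$ is optimal for every problem: if $\theta^*$ is any point satisfying Assumption \ref{A:min} and $\bar\alpha+\norm\alpha_{L^2}$ is small enough, then \eqref{eq:exact} holds with $\xi\ne0$ for some initial data.
\end{theorem}

\begin{remark}
For $\alpha=C_\alpha/(t_0+t)$, part (b) gives the rate $t^{-C_\alpha q}$ for all $C_\alpha,t_0>0$, and the rate is attained when $t_0$ is large. The rate $t^{-1/2}$ of \cite{SS} was proved under the condition $C_\alpha q>1$. By part (a), a constant learning rate below the threshold gives exponential convergence under Assumption \ref{A:min}.
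\end{remark}

\begin{proof}[Proof of Theorem \ref{T:rate}]
In each case the hypotheses of Lemma \ref{L:descent} hold, after a shift of time if necessary. In particular $J(\theta(t))\to J(\theta^*)$.

(a) Define
\[
\Lambda(t)=\int_t^\infty\alpha|g|^2+\frac\mu{2\bar\alpha}z(t)^2.
\]
Then $\Lambda\to0$, and \eqref{eq:z2} gives $-\dot\Lambda\ge\alpha(|g|+z)^2/C$. If $\Lambda$ vanishes at some time, then $\theta$ is constant afterwards, so assume $\Lambda>0$. Letting the upper limit tend to infinity in \eqref{eq:descent}, we obtain $\Lambda\le C(|J(\theta)-J(\theta^*)|+z^2)$ for large $t$. Let $\mathcal B$ be a ball around $\theta^*$ on which \eqref{eq:loj} holds. When $t$ is large and $\theta(t)\in\mathcal B$, we have $z\le1$ and
\[
\Lambda^\sigma\le C\big(|\nabla J(\theta)|+z\big)\le C(|g|+z).
\]
At such times, therefore,
\begin{equation}\label{eq:length}
|\dot\theta|\le-C\frac d{dt}\Lambda^{1-\sigma},\qquad\dot\Lambda\le-\alpha\Lambda^{2\sigma}/C.
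\end{equation}
Choose a large $s$ for which $|\theta(s)-\theta^*|+C\Lambda(s)^{1-\sigma}$ is smaller than the radius of $\mathcal B$. By the first inequality in \eqref{eq:length}, $\theta$ cannot leave $\mathcal B$ after time $s$. It has finite length, and $|\theta(t)-\theta^*|\le C\Lambda(t)^{1-\sigma}$. Integrating the second inequality gives the rates.

(b) By (a), $x=\theta-\theta^*$ tends to zero. For small $|x|$, Taylor's theorem and \eqref{eq:track} give
\[
|\dot x+\alpha\Sigma x|\le C\alpha(|x|^2+z),\qquad\dot z\le-\mu z+C\alpha(|x|+z).
\]
Fix $p\in(0,q)$ and a small $\epsilon>0$ with $2C\epsilon\le q-p$. The function $Y=|x|+\epsilon z$ satisfies
\[
\dot Y\le-\alpha(q-C|x|-C\epsilon)|x|-(\epsilon\mu-C\alpha-C\epsilon\alpha)z\le-p\alpha Y
\]
whenever $Y\le\epsilon$ and $\alpha\le\alpha_0$, for a sufficiently small $\alpha_0>0$. Choose $T$ with $Y(T)<\epsilon$ and $\alpha\le\alpha_0$ on $[T,\infty)$. Then
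\begin{equation}\label{eq:Y}
Y(t)\le Y(T)e^{-p(\tau(t)-\tau(T))},\qquad\int_T^\infty\alpha|x|\le Y(T)/p.
\end{equation}
This proves the first claim.

Now let $\alpha\in L^2$. Let $\tilde x$ and $\tilde z$ be $x$ and $z$ multiplied by $e^{q(\tau(t)-\tau(T))}$. Put $X(t)=\sup_{[T,t]}|\tilde x|$ and $a_T=\norm\alpha_{L^2(T,\infty)}$. If $\alpha_0$ is small enough, then $\frac d{dt}\tilde z\le-\frac\mu2\tilde z+C\alpha|\tilde x|$. Young's convolution inequality gives $\norm{\tilde z}_{L^2(T,t)}\le C(z(T)+a_TX(t))$. By \eqref{eq:Y} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tilde}
\frac{d\tilde x}{dt}=-\alpha(\Sigma-qI)\tilde x+\varrho,\qquad\int_T^t|\varrho|\le C_1\big(Y(T)+a_T^2\big)X(t)+Ca_Tz(T),
\end{equation}
with constants independent of $T$. Increase $T$ until $C_1(Y(T)+a_T^2)\le\frac14$. Since $\Sigma-qI\ge0$, we have $X(t)\le|x(T)|+\int_T^t|\varrho|$. So $X$ is bounded and $\varrho\in L^1$. The component of $\tilde x$ in $\ker(\Sigma-qI)$ therefore converges. The other components tend to zero because $\tau\to\infty$. This proves \eqref{eq:exact}.

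For optimality, take a unit vector $v\in\ker(\Sigma-qI)$ and set
\[
\theta_0=\theta^*+\delta v,\qquad u_0=u^*(\theta_0),\qquad\hat u_0=\hat u^*(\theta_0).
\]
Then $z(0)=0$. While $|x|\le1$, Lemma \ref{L:track} holds with constants independent of $\alpha$ and $\delta\in(0,1)$; in the nonlinear case we use \eqref{eq:apriori} here. If $\delta$ and $\bar\alpha+\norm\alpha_{L^2}$ are small, the preceding argument applies with $T=0$, and \eqref{eq:Y} keeps $|x|<1$ for all time. Now \eqref{eq:tilde} gives $X\le4\delta/3$ and $\int_0^\infty|\varrho|\le\delta/3$. Hence $v\cdot\xi\ge2\delta/3$.
\end{proof}

We finish with the Burgers problem \eqref{eq:burgers}. Its boundary data are discontinuous at two corners. Let $\chi$ be their bounded harmonic extension. Then $|\chi|\le1$, and $\chi$ is continuous up to the boundary away from those corners. We impose the boundary condition in the form $u-\chi\in V$, and we consider bounded solutions, with flux $\theta u^2/2$.

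\begin{corollary}\label{C:burgers}
Consider the online adjoint algorithm for \eqref{eq:burgers}, with any $u_0\in L^\infty$ and $\hat u_0\in V$.
\begin{enumerate}
\item[(a)] If $\gamma>0$, then for every $h$ and $\theta_0$, and all sufficiently small $\bar\alpha$, $\theta(t)$ converges to a stationary point of $J$. If $\gamma\ge0$ and $\alpha\to0$, the same holds for every solution with bounded $\theta$, with no condition on $\bar\alpha$.
\item[(b)] Let $\gamma=0$ and $h=u^*(\theta^*)$ for any $\theta^*\in\R^2$, such as the value $(10,10)$ used in \cite{SS}. Then Assumption \ref{A:min} holds. For $\theta_0$ near $\theta^*$, small constant learning rates give exponential convergence to $\theta^*$, and $\alpha=C_\alpha/(t_0+t)$ with $t_0$ large gives $|\theta(t)-\theta^*|=O(t^{-C_\alpha q})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $m=\max(1,\norm{u_0}_\infty)$, and choose $\Phi\in C_c^\infty(\R)$ with $\Phi(s)=s^2/2$ for $|s|\le m+1$. For the unknown $v=u-\chi$, Assumption \ref{A:non} holds with $A=-\Delta$, $f=0$, $F(x,v,\theta)=\theta\,\Phi(\chi(x)+v)$ and target $h-\chi$.

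We claim that $|u|\le m$ for any continuous path $\theta$, so that the truncation is inactive. Let $\chi_j(x)=\chi(x_c+(1-1/j)(x-x_c))$, where $x_c$ is the center of the square. These functions are harmonic, smooth on $\overline U$ and bounded by $1$, and they converge to $\chi$ in $H$. Let $v_j$ solve the truncated equation with $\chi_j$ in place of $\chi$ and with $v_j(0)=u_0-\chi_j$. Then $u_j=\chi_j+v_j$ is an $H^1$ weak solution of
\[
\partial_tu_j-\Delta u_j+\Phi'(u_j)\,\theta\cdot\nabla u_j=0,
\]
and the maximum principle gives $|u_j|\le m$. The energy estimate $\frac d{dt}\norm{v_j-v}^2\le C\norm{v_j-v}^2+C\norm{\chi_j-\chi}^2$ shows that $u_j(t)\to u(t)$ in $H$. This proves the claim.

The same argument with frozen $\theta$ and initial value $\chi$ gives $|u^*|\le1$ on letting $t\to\infty$. The map \eqref{eq:ift} is therefore polynomial near each steady state. By the analytic implicit function theorem, $J$ is real analytic. Part (a) now follows from Theorem \ref{T:nonlinear}(a),(c) and Theorem \ref{T:rate}(a).

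For (b), note that $\xi^\top\nabla^2J(\theta^*)\xi=\norm{Du^*(\theta^*)\xi}^2$. Suppose that this vanishes for some $\xi\ne0$. By \eqref{eq:sens}, $\xi\cdot\nabla(u^*)^2=0$ in $U$. On almost every chord of $U$ parallel to $\xi$, the function $u^*-\chi\in V$ is absolutely continuous and vanishes at the endpoints. On such a chord $(u^*)^2$ is constant and tends to $1$ at the endpoints. Hence $|u^*|=1$ almost everywhere. Since $u^*\in H^1_{\rm loc}(U)$, it is constant, which contradicts the boundary data. So Assumption \ref{A:min} holds.

Let $\Omega$ be a small ball around $\theta^*$ such that $J>0$ on $\partial\Omega$ and $\overline\Omega$ contains no other stationary point. Theorem \ref{T:nonlinear}(c) applies to $\theta_0$ near $\theta^*$ and gives $\theta(t)\to\theta^*$. The rates follow from Theorem \ref{T:rate}.
\end{proof}

\end{document}
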